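# The Complexity of Retransmission Decisions in Networked Control with Hybrid Automatic Repeat Request

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation needed to choose between a new packet and a retransmission when a Gauss–Markov process is controlled over a channel with hybrid automatic repeat request. We use the model and the certainty-equivalent decoder of Soleymani, Baras, and Gündüz, in which signaling is neglected. Their method for computing the switching policy is exponential in the state dimension $n$. We first fix any irreducible finite-state fading channel with error rates in $(0,1)$, and construct a randomized policy within a factor $1+\delta$ of optimal. It uses a number of real operations polynomial in $n$, the horizon, and $1/\delta$, and needs no stability assumption. We then show that, unless PSPACE = BPP, no policy achieves this accuracy in time polynomial in the input length and $\log(1/\delta)$. The reason is that the optimal decision is PSPACE-hard to compute for time-varying processes. This holds on every fixed non-fading channel with rational error rates in $(0,1)$ whose first retransmission is more reliable than a new transmission, although communication has no price.

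## I. Introduction

A hybrid automatic repeat request (HARQ) receiver keeps failed packets and combines them with later copies. After a loss, a sensor can therefore repeat an old estimate, which is more likely to arrive, or send a current one, which is more useful. Soleymani, Baras, and Gündüz [1] formulated this choice for linear-quadratic control and expressed the best decision through the sign of a quantity $\Omega_k$. Evaluating $\Omega_k$ requires a value function. Remark 2 of [1] offers two ways to proceed: a grid of size exponential in the state and output dimensions, or a one-step lookahead rule without a performance guarantee.

In this article, we ask how far these options can be improved. We find that near-optimal switching is free of the curse of dimensionality, whereas exact switching is as hard as evaluating quantified Boolean formulas.

### A. Related Work

Remote estimation with HARQ was studied in [2], [3] for policies that ignore the realized signal, so the decision state does not grow with the process dimension. Signal-dependent HARQ for Markov sources was considered in [4] under the age of incorrect information. For the problem of [1], we know of no earlier approximation scheme or complexity lower bound.

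Among general methods, sparse sampling [5] solves discounted problems with bounded rewards in time quasi-polynomial in the inverse accuracy. Chen and Goldberg [6] approximate optimal stopping problems in polynomial time for each fixed accuracy. The work closest to our algorithm is that of Beck, Jentzen, Kleinberg, and Kruse [7]. Their multilevel estimator is polynomial in the inverse additive error when the Bellman operator contracts in a weighted supremum norm. We borrow this estimator, and the classical use of regeneration in place of discounting [8]. These tools do not suffice alone, because the cost of an unstable process can be dominated by outages too rare to sample.

PSPACE-hardness is known for games against nature [9], partially observed decision processes [10], and compound options [11]. Sensor selection for Kalman filtering is hard to approximate [12]. Our encoding of quantifiers by chance moves follows the idea of [9]. Here, however, the channel is fixed, the noise is Gaussian, and the only costs are positive semidefinite quadratic forms.

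### B. Contributions and Outline

(I) We give a fully polynomial randomized approximation scheme for each fixed irreducible finite-state channel. The main new step shows that once the estimation mismatch is polynomially large, a small dynamic program gives the value with small relative error.

(II) On each fixed non-fading channel with a combining gain, we construct time-varying processes whose optimal decision evaluates any prescribed quantified formula. The main new step produces an almost deterministic price for retransmission from staleness alone.

Section II states the problem, Section III the results, and Section IV an example. Section V concludes, and the Appendix contains the proofs.

### C. Notation

We write $|x|_\Gamma^2=x^T\Gamma x$ and $x^+=\max\{x,0\}$. Also, $\Phi_{t,k}=A_{t-1}\cdots A_k$, with $\Phi_{k,k}=I$. The letter $C$ without a subscript denotes a constant $C\ge1$ that depends only on the channel and may change between occurrences.

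## II. Problem Statement

For $0\le k\le N$, the process is
$$x_{k+1}=A_kx_k+B_ka_k+w_k,\qquad y_k=C_kx_k+v_k,\qquad x_k\in\mathbb R^n .$$
The initial state and the noises are independent Gaussian vectors with positive definite covariances, and the noises are centered. The loss $\Upsilon$ is the expected quadratic cost with weights $Q_k\succeq0$ and $R_k\succ0$, divided by $N+1$. Starting from $S_{N+1}=Q_{N+1}$, define
$$\Gamma_k=A_k^TS_{k+1}B_k(B_k^TS_{k+1}B_k+R_k)^{-1}B_k^TS_{k+1}A_k,\qquad S_k=Q_k+A_k^TS_{k+1}A_k-\Gamma_k .$$

The encoder runs a Kalman filter. Its corrections $\xi_k$, written $K_k\nu_k$ in [1], are independent centered Gaussian vectors. The decoder is that of [1, Theorem 2]: it propagates the latest received estimate through the dynamics and applies the regulator gain. It infers nothing about the state from the switching decisions. **This decoder is fixed throughout**, and optimality refers to the switching policy.

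In slot $k$, the encoder chooses $u_k\in\{\mathsf{tx},\mathsf{rtx}\}$. Let $\tau_k$ be the number of failed attempts of the buffered packet. Retransmission is allowed when $1\le\tau_k\le\omega$, where $\omega\ge1$ is fixed.

The fading state $h_k$ is an irreducible, time-homogeneous, finite Markov chain. It is independent of the process and known to the encoder at time $k$. The error rate is $\lambda(0,h_k)$ for $\mathsf{tx}$ and $\lambda(\tau_k,h_k)$ for $\mathsf{rtx}$. All rates lie in $[\underline\lambda,\bar\lambda]\subset(0,1)$, and acknowledgments are ideal. Without fading, we write the rates as $\lambda_0,\dots,\lambda_\omega$.

Let $e_k$ be the encoder's estimate minus the decoder's estimate. Let $f_k$ be the part of $e_k$ that arose after the buffered packet was formed. Initially $(e_0,f_0,\tau_0)=(\xi_0,0,0)$, and the mismatch recursion of [1] reads as follows.

| Slot $k$ | $e_{k+1}$ | $f_{k+1}$ | $\tau_{k+1}$ |
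|---|---|---|---|
| $\mathsf{tx}$ succeeds | $\xi_{k+1}$ | $0$ | $0$ |
| $\mathsf{tx}$ fails | $A_ke_k+\xi_{k+1}$ | $\xi_{k+1}$ | $1$ |
| $\mathsf{rtx}$ succeeds | $A_kf_k+\xi_{k+1}$ | $0$ | $0$ |
| $\mathsf{rtx}$ fails | $A_ke_k+\xi_{k+1}$ | $A_kf_k+\xi_{k+1}$ | $\tau_k+1$ |

The Kalman error is orthogonal to $e_k$. Completing squares therefore shows that $(N+1)\Upsilon$ is a nonnegative policy-independent constant plus
$$J(\pi)=\mathsf E\sum_{k=0}^N|e_k|_{\Gamma_k}^2 .$$
Let $J^\star$ be the minimum of $J$. A policy is *$\delta$-optimal* if $J(\pi)\le(1+\delta)J^\star$, which implies the same guarantee for $\Upsilon$.

For $s=(e,f,\tau,h)$, let $V_k(s,u)$ be the least expected cost from time $k$ onward with first action $u$. Put
$$V_k(s)=\min_uV_k(s,u),\qquad \Omega_k(s)=V_k(s,\mathsf{rtx})-V_k(s,\mathsf{tx}).$$
We use this exact difference. The expression in [1] merges the two continuation values after a failure, although their buffer states differ. Telescoping gives, for every policy,
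$$J(\pi)-J^\star=\mathsf E\sum_{k=0}^N\big[V_k(s_k,u_k)-V_k(s_k)\big].\tag{1}$$

## III. Main Results

In the first theorem, an *operation* is a real arithmetic operation, a square root, a comparison, or the drawing of a uniform or standard normal variable.

**Theorem 1.** *Fix a channel as in Section II. For every process, every $N\ge1$, and every $\delta\in(0,1]$, a randomized $\delta$-optimal policy can be implemented with $O(n^2(N/\delta)^C)$ operations per slot, in addition to the Kalman filter. The preprocessing is polynomial in $N$ and the dimensions.*

The lower bounds use the ordinary bit model. Let $\psi(z)$ consist of a quantifier prefix followed by a circuit of binary Boolean gates, with free variables $z\in\{-1,1\}^q$. Its size $|\psi|$ is the number of variables and gates.

**Theorem 2.** *Fix a non-fading channel with rational rates and $0<\lambda_1<\lambda_0<1$. From $\psi$, one can compute in polynomial time a rational $\varrho>0$ and a time-varying process with rational data and $n=O(|\psi|)$ that have the following property.*

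*After a loss in slot $0$, the state $s_1$ is a linear function of $q+2$ independent standard normal variables, apart from $\tau_1=1$. If these variables are within $\varrho$ of $(1,z,1)$ in the maximum norm, where $z\in\{-1,1\}^q$, then*
$$\Omega_1\ge\varrho\ \text{ if }\psi(z)\text{ is true},\qquad \Omega_1\le-\varrho\ \text{ if }\psi(z)\text{ is false}.$$

**Corollary 1.** *For each channel in Theorem 2, the following hold over time-varying processes with rational data.*

1. *Finding the optimal action at a given rational state is PSPACE-hard.*
2. *Under the exponential time hypothesis, this action cannot be found deterministically in time $2^{o(n)}$ times a polynomial in the input length.*
3. *Unless PSPACE = BPP, no randomized algorithm that reads the acknowledgments and the binary digits of the $\xi_k$ implements a $\delta$-optimal policy in time polynomial in the input length and $\log(1/\delta)$.*
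4. *Unconditionally, there are processes of arbitrarily large dimension for which a rule "transmit if and only if $P(e_1,f_1)\ge0$", with $P$ a polynomial, is optimal at all states with $\tau_1=1$ only if $\deg P\ge n/C$.*

*Proofs:* All three are given in the Appendix.

**Remark 1.** Theorem 1 allows $J^\star$ to grow exponentially with $N$, and its operation count does not depend on the magnitudes of the system matrices. The exponent $C$ may be large, so we claim tractability rather than practical speed. The gap $\varrho$ in Theorem 2 is exponentially small, which is consistent with Theorem 1.

**Remark 2.** The hardness comes from the combining gain. If all error rates are equal, the cost-to-go of always transmitting is a constant plus a positive semidefinite form in $e$. One retransmission only adds a positive semidefinite form in $f$, so always transmitting is optimal. By Theorem 2, any fixed gain $\lambda_1<\lambda_0$ changes this trivial problem into a PSPACE-hard one.

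## IV. An Example

The lookahead rule of [1, Remark 2] has no guarantee like that of Theorem 1. Without fading and with $\omega=1$, it transmits when
$$(\lambda_1-\lambda_0)|A_ke_k|^2_{\Gamma_{k+1}}+(1-\lambda_1)|A_kf_k|^2_{\Gamma_{k+1}}\ge0 .$$
Take $\lambda_1<\lambda_0$, an even $N$, and a scalar process with $A_k=1$ in which only $\xi_0$ and $\Gamma_N$ are nonzero. Lemma 6 provides such a process.

The rule retransmits only in slot $N-1$, so $\xi_0$ remains undelivered with probability $\lambda_0^{N-1}\lambda_1$. Alternating the two actions gives $(\lambda_0\lambda_1)^{N/2}$. The rule therefore has
$$J/J^\star\ge(\lambda_0/\lambda_1)^{N/2-1}.$$
For the rates $0.5$ and $0.05$ used in [1], this is $10^{N/2-1}$.

## V. Conclusions

For the decoder of [1] and a fixed finite-state channel, the exponential grid can be replaced by a scheme polynomial in the dimension, the horizon, and the inverse relative error. Under standard complexity assumptions, neither exact decisions nor a polylogarithmic dependence on the inverse error can be achieved efficiently. Our lower bounds use time-varying processes. The time-invariant case remains open.

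## The Appendix

Lemmas 1–4 prepare Theorem 1, and Lemmas 5–7 prepare Theorem 2. Auxiliary symbols are local to each group.

An *outage rule* chooses actions from the fading history for as long as all slots fail. Once we condition on all the $\xi_k$, the private randomness, and the past, every policy acts as an outage rule until its next success. Let $G_j(\tau,h)$ be the least probability of $j$ consecutive failures from $(\tau,h)$, and let $p_j=\min_{\tau,h}G_j(\tau,h)$. Then $\underline\lambda p_j\le p_{j+1}\le p_j$.

**Lemma 1.** *We have $p_ip_j\le p_{i+j}\le Cp_ip_j$. Moreover, some policy $\pi^\circ$, depending only on $(k,\tau,h)$, fails in all slots $k,\dots,t-1$ with probability at most $Cp_{t-k}$, from every state and for all $k\le t\le N+1$.*

*Proof:* An encoder at $(\tau',h)$ can transmit until the optimal rule for $(\tau,h)$ first transmits, and copy that rule afterwards. They differ in at most $\omega$ slots, so $G_j(\tau',h)\le\underline\lambda^{-\omega}G_j(\tau,h)$.

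By irreducibility, with probability at least $1/C$ the chain moves from $h$ to any given $h'$ in a bounded number of slots, all of which fail. Since $G_j$ is nonincreasing in $j$, we get $G_j(\tau',h')\le CG_j(\tau,h)$. Thus $p_j\le G_j\le Cp_j$ everywhere. Splitting an outage after $i$ slots proves the first claim.

Let $\pi^\circ$ take at time $k$ an action attaining $G_{N+1-k}(\tau,h)$. If $P$ is the probability in the second claim, then
$$P\,p_{N+1-t}\le G_{N+1-k}(\tau,h)\le Cp_{t-k}\,p_{N+1-t}.\qquad\blacksquare$$

Fix $k$, $(\tau,h)$, and a first action $u$. For a nonnegative sequence $c=(c_0,\dots,c_{N-k})$, define
$$\Psi[c]=\min\sum_jP_jc_j,\qquad \langle c\rangle=\sum_jp_jc_j .$$
The minimum is over outage rules starting with $u$, and $P_j$ is the probability that the first $j$ slots fail. Dynamic programming over $(\tau,h)$ computes $\Psi[c]$ in $O(N)$ operations.

**Lemma 2.** *For nonnegative sequences $c,d$ and $\eta\in(0,1)$,*
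$$\langle c\rangle\le\Psi[c]\le C\langle c\rangle,\qquad \Psi[c+d]\le(1+\eta)\Psi[c]+C\eta^{-C}\langle d\rangle .$$

*Proof:* The first claim follows from $P_j\ge p_j$ and from using $\pi^\circ$ after the first slot.

For the second, take a rule optimal for $c$, and set
$$\rho_j=P_j/p_j,\qquad T_j=\sum_{i\ge j}P_ic_i,\qquad U_j=\sum_{i\ge j}p_ic_i .$$
By Lemma 1, $P_i\ge\rho_jp_i/C$ for $i\ge j$. Switching to $\pi^\circ$ after $j\ge1$ slots gives failure probabilities at most $C\rho_jp_i$ for $i\ge j$. Optimality therefore gives
$$\rho_jU_j/C\le T_j\le C\rho_jU_j .$$
Also $\rho_{j+1}\le C\rho_j$. Whenever $T_{j+1}>0$, Bernoulli's inequality now yields
$$\frac{U_j}{U_{j+1}}=1+\frac{P_jc_j}{\rho_jU_{j+1}}\le1+C\frac{P_jc_j}{T_{j+1}}\le\Big(\frac{T_j}{T_{j+1}}\Big)^C .$$

Let $j_0$ be the first index $j\ge1$ with $T_j\le\eta T_0$. For $1\le j<j_0$, multiplying these inequalities gives $U_j\ge\eta^CU_0$. Hence $\rho_j\le CT_0/U_j\le C\eta^{-C}$, and a bound of the same form holds for $\rho_{j_0}$.

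Switch to $\pi^\circ$ after $j_0$ slots. The new rule has failure probabilities at most $C\eta^{-C}p_i$ for all $i$. Its cost for $c$ is at most $T_0+CT_{j_0}\le(1+C\eta)\Psi[c]$. Rescaling $\eta$ completes the proof. $\blacksquare$

Define
$$\|e\|_k^2=\sum_{t=k}^Np_{t-k}|\Phi_{t,k}e|^2_{\Gamma_t},\qquad \sigma=\sum_{k=0}^N\mathsf E\|\xi_k\|_k^2 .$$
Then $\|A_ke\|^2_{k+1}\le\|e\|_k^2/\underline\lambda$. If $\sigma=0$, every policy has $J=0$, so we assume $\sigma>0$. Write $\Psi(s,u)=\Psi[c]$ for $c_j=|\Phi_{k+j,k}e|^2_{\Gamma_{k+j}}$. By Lemma 2,
$$\|e\|_k^2\le\Psi(s,u)\le C\|e\|^2_k .$$

We next remove a part of the cost that no decision affects. Generate losses from independent uniform variables, so that a slot succeeds when its variable exceeds the error rate. Call the slot *clear* if the variable exceeds $\bar\lambda$. If slots $k-1$ and $k$ are both clear, then $s_{k+1}=(\xi_{k+1},0,0,h_{k+1})$ under every policy.

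Add to $s$ the time $k$ and a flag $\iota\in\{0,1\}$ recording whether the previous slot was clear. The value $\iota=1$ is allowed only with $\tau=0$. Let $\chi=0$ if $k=N$, or if $\iota=1$ and slot $k$ is clear. Otherwise let $\chi=1$. With $s'$ the next state, define
$$v(s,u)=|e|^2_{\Gamma_k}+\mathsf E[\chi\,v(s')\mid s,u],\qquad v(s)=\min_uv(s,u).\tag{2}$$
The law of $(\chi,\iota',h')$ depends only on $(k,\iota,h)$. Backward induction therefore gives a function $\kappa\ge0$ with
$$V_k(s,u)=v(s,u)+\kappa(k,\iota,h).\tag{3}$$

**Lemma 3.** *We have $\sigma\le(N+1)J^\star$. For every $\eta\in(0,1)$,*
$$|v(s,u)-\Psi(s,u)|\le\eta\Psi(s,u)+C\eta^{-C}\big(\sigma+\|f\|_k^2\big).$$

*Proof:* Fix $j\le t$. Given all the $\xi_i$, the private randomness, and the history up to time $j$, slots $j,\dots,t-1$ all fail with probability at least $p_{t-j}$. On that event,
$$e_t=\Phi_{t,j}\xi_j+\Big[\Phi_{t,j}(e_j-\xi_j)+\sum_{j<i\le t}\Phi_{t,i}\xi_i\Big].$$
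The bracket is independent of $\xi_j$. Summing over $t$ gives $J^\star\ge\mathsf E\|\xi_j\|_j^2$, and summing over $j$ proves the first claim.

Let $\tilde c_j$ be the cost at time $k+j$ if every slot from $k$ on fails. Let $d_j$ be the same cost with $e$ replaced by zero. Then $\mathsf E\langle d\rangle\le\sigma$ and $c\le(1+\eta)\tilde c+2d/\eta$. Equation (2) retains all costs before the first success, so $v(s,u)\ge\mathsf E\Psi[\tilde c]$. Lemma 2 gives
$$\Psi(s,u)\le(1+\eta)^2v(s,u)+C\eta^{-C}\sigma .$$

For the reverse bound, follow the rule optimal for $c+\mathsf Ed$ until the first success, and then follow $\pi^\circ$. Deliveries are now independent of the future $\xi_j$, so cross terms have mean zero. The cost before the first success is $\Psi[c+\mathsf Ed]$.

After that success, the mismatch consists only of propagated copies of $f$ and of the $\xi_j$ with $j>k$. Any success in a slot $i\ge j+\omega$ delivers $\xi_j$. Suppose that $\xi_j$ is undelivered at a time $t>j+\omega$ and some success has already occurred. Then $\pi^\circ$ was in force, and failed, in all slots $j+\omega,\dots,t-1$. This has probability at most $Cp_{t-j}$. The same bound is trivial for $t\le j+\omega$, and it applies to $f$ with $j=k$. By (3),
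$$v(s,u)\le\Psi[c+\mathsf Ed]+C(\sigma+\|f\|_k^2).$$
Apply Lemma 2 and rescale $\eta$. $\blacksquare$

**Lemma 4.** *For $\eta\in(0,1/2]$, there is a function $\tilde v$ with $(1-\eta)v\le\tilde v\le(1+\eta)v$. At any state, $O(n^2N\eta^{-C})$ operations produce a random estimate $\hat v$ with*
$$\mathsf E\max_u|\hat v(s,u)-\tilde v(s,u)|\le\eta(\sigma+\|f\|_k^2).$$

*Proof:* Call $s$ *large* if $\|e\|_k^2>\Lambda(\sigma+\|f\|^2_k)$, and *small* otherwise. By Lemma 3, we can choose $\Lambda=C\eta^{-C}$ so that $(1-\eta)v\le\Psi\le(1+\eta)v$ at large states. Set $\tilde v=\Psi$ there, and define $\tilde v$ by recursion (2) at small states. Costs are nonnegative, so backward induction proves the first claim.

*A contracting weight.* Put
$$\alpha_0=\bar\lambda+(1-\bar\lambda)\bar\lambda^{1/2},\qquad a=\tfrac12(1-\alpha_0)\bar\lambda^{1/2},\qquad w(s)=\bar\lambda^{\iota/2}+a(\alpha_0\underline\lambda)^\tau\|f\|_k^2/\sigma .$$
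Checking both flags gives $\mathsf E[\chi\bar\lambda^{\iota'/2}]\le\alpha_0\bar\lambda^{\iota/2}$. The vector $f'$ is $0$, $\xi_{k+1}$, or $A_kf+\xi_{k+1}$, and in the last case $\tau'=\tau+1$. Thus, for either action,
$$\mathsf E[\chi w(s')]\le\alpha_0w(s)+a\le\alpha w(s),\qquad \alpha=\tfrac12(1+\alpha_0)<1 .$$
Gaussian fourth moments also give $\|\chi w(s')\|_{L^2}\le Cw(s)$.

At small states, Lemma 3 bounds $\Psi(s,u)$ and $\tilde v(s,u)$ by $Bw(s)$, where $B=C\eta^{-C}\sigma$. The same bound holds there for $\|\chi\min_{u'}\Psi(s',u')\|_{L^2}$, because
$$\|e'\|_{k+1}^2\le C\big(\|e\|_k^2+\|f\|_k^2+\|\xi_{k+1}\|_{k+1}^2\big).$$

*The estimator.* We apply the multilevel construction of [7]. Set $\hat v_{-1}=0$, $\hat v_0=\Psi$, and $\hat v_l(s)=\min_u\hat v_l(s,u)$. For $l\ge1$, let $\hat v_l=\Psi$ at large states. At small states, let
$$\hat v_l(s,u)=|e|^2_{\Gamma_k}+\sum_{i=0}^{l-1}\frac1{M^{l-i}}\sum_{j=1}^{M^{l-i}}\chi_{ij}\big[\hat v_i(s'_{ij})-\hat v_{i-1}(s'_{ij})\big].$$
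Here $M$ is an integer, the $(\chi_{ij},s'_{ij})$ are independent transitions from $(s,u)$, and each recursive call uses new randomness.

Let $\epsilon_l=\sup_s\|\max_u|\hat v_l-\tilde v|\|_{L^2}/w(s)$ for $l\ge0$, and put $\epsilon_{-1}=B$. Then $\epsilon_0\le B$. The expectation of the double sum telescopes to $\mathsf E[\chi\hat v_{l-1}(s')]$, so each action has bias at most $\alpha\epsilon_{l-1}w(s)$. Adding the standard deviations of the averages gives
$$\epsilon_l\le\alpha\epsilon_{l-1}+C\sum_{i=0}^{l-1}M^{-(l-i)/2}(\epsilon_i+\epsilon_{i-1}).$$
Take $\beta=(1+\alpha)/2$ and a constant $M$ with $\beta\sqrt M\ge1+2C/(\beta-\alpha)$. Induction gives $\epsilon_l\le B\beta^l$. Since $\sigma w(s)\le\sigma+\|f\|_k^2$, a level $l=O(\log(1/\eta))$ suffices.

The worst-case number $n_l$ of calls satisfies $n_l\le1+6\sum_{i<l}M^{l-i}n_i$, so $n_l\le(8M)^l$. Each call takes $O(n^2N)$ operations. $\blacksquare$

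We turn to the lower bound. Here "poly" means a polynomial in $|\psi|$, and truth values count as $0$ or $1$ in formulas.

A *stopping program* with input $z$ is a list of two kinds of instructions. A *draw* reveals a new independent random variable. An *offer* is an affine function $\ell$ of $z$ and the variables already drawn. The value is computed backward from $v=0$: an offer replaces $v$ by $\max\{v,\ell\}$, and a draw averages over its variable.

**Lemma 5.** *From $\psi$, one can compute in polynomial time rationals $a$ and $\gamma\in(0,1]$, and a program with rational offers and $O(|\psi|)$ standard normal draws, such that*
$$|v(z)-a-\gamma\psi(z)|\le\gamma/10\qquad\text{for all }z\in\{-1,1\}^q .$$

*Proof:* *Step 1: unique witnesses.* Let the prefix of $\psi$ be $\mathsf Q_1y_1\cdots\mathsf Q_Iy_I$, adding a dummy quantifier if $I=0$. Let $\psi_i$ be the truth value after $y_1,\dots,y_i$ are assigned. Use the new prefix
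$$\exists b_1^-b_1^+\,\forall y_1\cdots\exists b_I^-b_I^+\,\forall y_I\ \exists(\text{one variable per gate}).$$
Reading $\mathsf Q_i$ as AND or OR, impose these constraints:

- $\mathsf Q_1(b_1^-,b_1^+)$ is true, and $\mathsf Q_{i+1}(b_{i+1}^-,b_{i+1}^+)=b_i^{y_i}$ for $i<I$.
- Every gate is evaluated correctly, as in Tseitin's encoding, and the output gate equals $b_I^{y_I}$.

By backward induction, once $y_i$ is assigned, the remaining formula is true exactly when the constraints on assigned variables hold and $b_i^{y_i}=\psi_i$. So the new formula is equivalent to $\psi$. Moreover, whatever the earlier assignment, at most one value of each existential variable makes the rest true.

Rename the quantified variables $x_1,\dots,x_d$, where $d=O(|\psi|)$. Add trivial one-variable constraints until each $x_i$ occurs in the same number $\Delta$ of constraints. There are then $M=\mathrm{poly}$ constraints. Each is satisfiable and involves at most five variables.

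*Step 2: the final payoff.* For now, draws are uniform on $[-1,1]$. For constraint $j$, let $\phi_j$ be the maximum of $\sum_i(\varsigma_ix_i-1)$ over its satisfying sign assignments $\varsigma$. The sum runs over its variables, including any coordinates of $z$.

On the cube, $\phi_j=-\sum_i(1-|x_i|)$ if the signs satisfy the constraint, and $\phi_j\le-1$ otherwise. With $D_i=\sum_{j\le i}(1-|x_j|)$, we obtain
$$\Big(1+\sum_j\phi_j\Big)^+=(1-\Delta D_d)^+\,\mathbf 1\{\text{the signs satisfy all constraints}\}.\tag{4}$$

To form this sum, divide $[-1,1]$ into $M$ equal intervals with midpoints $m_j$. Draw one more variable $y$, and offer $M\phi_j+L_0(2m_jy-m_j^2+2)$ for each $j$. Each such expression is a maximum of at most 32 affine offers.

For large $L_0$, the best offer is positive. Its index is that of the interval containing $y$, except with probability $O(M^3/L_0)$. The value before this draw is therefore a known rational constant plus $\sum_j\phi_j+O(M^4/L_0)$. A preceding constant offer produces (4), up to a constant and this error. Draws and offers do not enlarge uniform errors, so we may choose $L_0$ after Step 3.

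*Step 3: the quantifiers.* We arrange that the value after drawing $x_1,\dots,x_i$ is $a_i+g_i(D_i)F_i$. Here $F_i$ is the truth value of the remaining formula at the signs drawn. The function $g_i\ge0$ is nonincreasing and vanishes beyond $1$. It satisfies
$$g_i(w_i)\ge g_i(0)/2>0,\qquad w_i=16^{i-d}/(2\Delta).\tag{5}$$
This holds for $i=d$ by (4).

Let $G(D)=\int_D^\infty g_i$. Averaging over $x_i$ gives $a_i+\tfrac12\nu G(D_{i-1})$, where $\nu\in\{0,1,2\}$ counts the signs of $x_i$ for which $F_i=1$. By (5),
$$G(0)\ge w_ig_i(0)/2,\qquad w_ig_i(0)/8\le G(0)-G(w_i/4)\le w_ig_i(0)/4 .$$

If $x_i$ is existential, then $\nu=F_{i-1}$ by Step 1. Take $a_{i-1}=a_i$ and $g_{i-1}=G/2$.

If $x_i$ is universal, precede its draw by the offer $a_{i-1}=a_i+G(w_i/4)$. Since $G(w_i/4)\ge G(0)/2$, continuing can beat this offer only when $\nu=2$. Take $g_{i-1}=(G-G(w_i/4))^+$.

In both cases, $g_{i-1}(0)\ge w_ig_i(0)/8$ and $g_{i-1}$ is $g_i(0)$-Lipschitz. This proves (5) for $i-1$.

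Each $g_i$ is a single polynomial of degree at most $d+1$ on its support, which ends at $1/\Delta$ or at some $w_j/4$. Each step adds polynomially many bits to a common denominator of its coefficients. All these quantities are thus computable in polynomial time. Set $\gamma=g_0(0)\in[2^{-\mathrm{poly}},1]$, and choose $L_0$ so that the error in Step 2 is at most $\gamma/30$.

*Step 4: Gaussian draws.* Let $B\ge1$ bound the sum of the absolute coefficients of each offer. Replace each uniform draw by $x\sim\mathcal N(0,\Lambda^2)$. For integers $\Lambda\ge1$ and $L\ge2B$, put
$$\kappa=2/(\Lambda\sqrt{2\pi}),\qquad \beta=L\,\mathsf E(|x|-1)^+ .$$
At a position followed by $j$ draws, replace an offer $\ell$ by $j\beta+\kappa^j\ell$. Immediately after each draw $x$, insert the two offers $j\beta+L(\pm x-1)$, with the same meaning of $j$.

Write the new value as $j\beta+u$. A draw together with its two inserted offers acts by
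$$u\mapsto\mathsf E\big(u-L(|x|-1)^+\big)^+ .$$
By induction, outside these groups of instructions $u$ is nonnegative, $B$-Lipschitz in each variable, and at most $B$ on the cube.

On $[-1,1]$, the Gaussian density is $\kappa/2$ up to relative error $\Lambda^{-2}$. Outside this interval, and with the earlier variables in the cube, the integrand is at most $B$ and vanishes for $|x|>1+2B/L$. Each draw therefore increases the uniform distance on the cube between $u/\kappa^j$ and the old value by at most
$$B/\Lambda^2+2B^2/(L\kappa^{d}).$$
Choose $\Lambda$ and then $L$, both $2^{\mathrm{poly}}$, so that the total is at most $\gamma/30$.

The new program has gap $\kappa^{d+1}\gamma$ and an explicit offset. Standard series compute $\kappa$ and $\beta$ to polynomially many bits in polynomial time. The value changes by at most the expected largest change of an offer, so the offers, gap, and offset can be rounded within the remaining tolerance. Finally, absorb $\Lambda$ into the coefficients. $\blacksquare$

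A *source model* consists of independent standard normal *sources*, each with a birth time. A source is *outstanding* from its birth until a packet formed at or after its birth is received. A *charge* at time $k$ is a positive multiple of the square of a linear combination of sources born by then, with delivered sources replaced by zero. All coefficients are rational. A source is *active* from its birth through one step after its last charge.

**Lemma 6.** *A source model with at most $n$ simultaneously active sources can be realized in polynomial time by an $n$-dimensional process with rational data. Its cost $J$ is a fixed positive multiple of the expected total charge.*

*Proof:* Assign coordinates greedily so that simultaneously active sources have different coordinates. Let $A_k$ be diagonal, with entry $1$ where the same source is active at $k$ and $k+1$, and $0$ elsewhere. Let $C_k$ be the diagonal indicator of the sources born at $k$.

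Take the initial and process-noise covariances to be $2I$. If $M_k$ is the predicted Kalman covariance, take the measurement-noise covariance to be $M_k^2-M_k$. The filtered covariance is then $M_k-C_k$. By induction, $M_k$ is diagonal with integer entries in $[2,2k+2]$. Hence $\xi_k$ has covariance $C_k$, and $e_k$ lists the active outstanding sources.

Write the charges at time $k$ as $e_k^TB_kD_kB_k^Te_k$ with $D_k\succ0$ diagonal, padding $B_k$ with zero columns if necessary. Then $A_kB_k=B_k$. Scale all charges by a common rational factor small enough that $R_k=D_k^{-1}-B_k^TB_k\succ0$. Set
$$Q_{N+1}=I,\qquad Q_k=I-A_k^TA_k+B_kD_kB_k^T\succeq0 .$$
Backward induction gives $S_k=I$ and $\Gamma_k=B_kD_kB_k^T$. $\blacksquare$

A *toll* of size $H$ in slot $k$ is a source $\zeta$ born at $k$ whose only charge is $H\zeta^2/(1-\lambda_0)$ at time $k+1$. Its conditional expected cost is
$$\frac{\lambda_0H\zeta^2}{1-\lambda_0}+H\zeta^2\,\mathbf 1\{u_k=\mathsf{rtx}\}.$$
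We discard the first term, which is policy-independent. For now we also allow *closed* slots, in which retransmission is forbidden. Other slots are *open*.

We concatenate blocks, each beginning with a closed slot. Sources charged outside the block in which they are born are called *data*. At a block boundary, the cost-to-go depends only on the vector $e$ of outstanding data. Its *excess* $y(e)$ is this cost minus its value at $e=0$.

Blocks are built from last to first. Each multiplies the excess by a known positive rational factor. We divide out that factor, and scale all earlier charges and tolls to match. Put $\theta=\lambda_1/\lambda_0$.

**Lemma 7.** *Given rationals $c>0$ and $\epsilon\in(0,1)$, one can construct a block, called a gate at $c$, in time polynomial in their bit lengths. It acts pointwise on nonnegative excesses by a nondecreasing map $\mathcal G$ with $\mathcal G(0)=0$ and*
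$$\big|\mathcal G(y)-\min\{y,\ c+\theta(y-c)\}\big|\le\epsilon\qquad(y\ge0).$$
*One source $t$ is born in its second slot. If the first slot fails and $t=1$, the cost of $\mathsf{rtx}$ minus that of $\mathsf{tx}$ in the second slot is a known positive factor times a number within $\epsilon$ of $c-y$.*

*Proof:* The idea is that a successful retransmission leaves $t$ outstanding. This provokes a long run of further retransmissions, whose expected tolls hardly depend on $t$.

For an even integer $m$, put
$$\mu=\frac{\lambda_0-\lambda_1}{\lambda_1},\quad b=\frac{c(\lambda_0-\lambda_1)}{1-\lambda_0},\quad \rho=1+\frac\mu m,\quad I=m^2,\quad b_i=b\rho^{i-I},\quad K=b\rho^{-I/2}.$$
The block consists of the following, in order:

1. A closed slot.
2. An open slot without a toll, in which $t$ is born.
3. $I$ frames, each a closed slot followed by an open slot. They are numbered $0,\dots,I-1$ from last to first, and the open slot of frame $i$ has toll $\lambda_1(\lambda_0\lambda_1)^ib_i\mu/m$.
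4. The charge $Kt^2$.

Within the frames, the outstanding data and $t$ are delivered together. If leaving them outstanding costs $Y\ge0$ after a frame with toll $H$, it costs $\lambda_0\mathsf E\min\{\lambda_0Y,\lambda_1Y+H\zeta^2\}$ before it. Dividing by $(\lambda_0\lambda_1)^i$ after $i$ frames gives
$$Y_{i+1}=Y_i+\mathsf E\min\{\mu Y_i,\ b_i\mu\zeta^2/m\}.$$
Write $F(Y_0)=Y_I$. This map is increasing. Since $b_i\mu/m=b_{i+1}-b_i$, it satisfies $Y\le F(Y)\le Y+b$.

Let $\epsilon_m=\mathsf E(\zeta^2-m/2)^+$, and take $m$ so large that $\epsilon_m\le1/2$. For $Y_0\ge b_0$, we claim that
$$Y_i\ge Y_0+(1-\epsilon_m)(b_i-b_0).$$
Indeed, this inequality implies $Y_i\ge b_i/2$. The next increment is then at least $(b_i\mu/m)\mathsf E\min\{m/2,\zeta^2\}$, which equals $(1-\epsilon_m)(b_{i+1}-b_i)$. Consequently, for all $y\ge0$,
$$|F(y+Kt^2)-y-b|\le b\big(\rho^{-I/2}t^2+\epsilon_m+\rho^{-I}+\mathbf 1\{t^2<\rho^{-I/2}\}\big).\tag{6}$$
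Because $\rho^I\ge(1+\mu)^m$, both the mean of the right side and its value at $t=1$ are at most $Cb\,2^{-m/C}$.

If the first slot fails, the costs of the two actions, divided by $(\lambda_0\lambda_1)^I$, are
$$X_{\mathsf{tx}}=\lambda_0F(y+Kt^2),\qquad X_{\mathsf{rtx}}=\lambda_1F(y+Kt^2)+(1-\lambda_1)F(Kt^2).$$
If the first slot succeeds, or if $y=0$, the optimal cost is $\lambda_0F(Kt^2)$. The excess before the block is therefore $\lambda_0^2(\lambda_0\lambda_1)^I\mathcal G(y)$, where
$$\mathcal G(y)=\mathsf E\big[\min\{X_{\mathsf{tx}},X_{\mathsf{rtx}}\}/\lambda_0-F(Kt^2)\big].$$
By (6), up to errors $Cb\,2^{-m/C}$, we have $X_{\mathsf{tx}}=\lambda_0(y+b)$, $X_{\mathsf{rtx}}=\lambda_1y+b$, and $F(Kt^2)=b$. Substitution gives the stated map, and gives $X_{\mathsf{rtx}}-X_{\mathsf{tx}}=(\lambda_0-\lambda_1)(c-y)$ with the same error. It suffices to take $m=O(\log(2+c/\epsilon))$. $\blacksquare$

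We can now prove the results of Section III.

**Proof of Theorem 1.** Preprocessing computes the $\Gamma_k$, the $p_j$, the number $\sigma$, and factorizations of the covariances of the $\xi_k$. In each slot, apply Lemma 4 to the current state with flag $\iota=0$, and choose an action $\hat u$ minimizing $\hat v$.

With $E=\max_u|\hat v-\tilde v|$, we have $(1-\eta)v(s,\hat u)\le(1+\eta)v(s)+2E$. By (3),
$$V_k(s,\hat u)-V_k(s)\le4\eta V_k(s)+4E .$$
Let $\pi$ be the resulting policy. Its cost is finite, and $\mathsf EV_k(s_k)\le J(\pi)$. The vector $f_k$ is a sum of some of the last $\omega+1$ propagated corrections, so $\mathsf E\|f_k\|_k^2\le C\sigma$. Equation (1) and Lemmas 3 and 4 give
$$J(\pi)-J^\star\le C\eta(N+1)^2J(\pi).$$
Take $\eta=\delta/(2C(N+1)^2)$. Then $J(\pi)\le J^\star/(1-\delta/2)\le(1+\delta)J^\star$, and Lemma 4 gives the operation count. $\blacksquare$

**Proof of Theorem 2.** *Step 1: simulating the program.* Take the program of Lemma 5. The data are a reference source $r$ and $q$ sources $z$, all born at time $0$, and one source $x_i$ per draw. Working backward, we maintain a known rational $c\ge0$ and three properties:

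- $y(1,z,x)\ge0$ for all $z\in\{-1,1\}^q$ and all $x$.
- $y(0,0,x)$ vanishes at $x=0$ and is a nondecreasing function of each $|x_i|$.
- With $x$ standard normal and $v$ the program's value at the current position,
$$\mathcal E=\max_z\mathsf E\,|y(1,z,x)-c+v(z,x)|+\mathsf E\,y(0,0,x)\le\gamma/10 .$$

At the end of the program, $y=v=c=\mathcal E=0$.

A *draw* is implemented by the charge $r^2$, a closed slot, and then the birth of $x_i$. After dividing out $\lambda_0$, it replaces $y(e)$ by
$$r^2+\mathsf E_{x_i}[y(e,x_i)-y(0,x_i)].$$
By the second property, the subtracted mean lies in $[0,\mathcal E]\subset[0,1]$. The first two properties persist, $c$ increases by one, and $\mathcal E$ at most doubles.

For an *offer* $\ell=\ell_0+\sum_i\ell_ix_i$, where the sum includes the coordinates of $z$, take $R>|\ell_0|$ and define the charges
$$\mathcal C_\ell=(R+\ell_0)r^2+\sum_i\frac{(Rr+\ell_ix_i)^2}{2R}.$$
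At $r=1$, this equals $R'+\ell+\sum_i\ell_i^2x_i^2/(2R)$, where $R'>0$ is known and is the same for $-\ell$. At $r=0$, only the last sum remains.

In backward order, apply $\mathcal C_\ell$, then $n_g$ gates at $c+R'$, and then $\mathcal C_{-\ell}$. Ignoring errors, at $r=1$ these act as
$$c-v\ \mapsto\ c+R'+\ell-v\ \mapsto\ c+R'+\min\{\ell-v,0\}\ \mapsto\ c+2R'-\max\{v,\ell\}.$$
So $c$ increases by $2R'$. The first two properties persist because the gates are nondecreasing and fix zero.

The ideal gate map is 1-Lipschitz and never exceeds its argument. Its $n_g$-fold iterate has slope $\theta^{n_g}$ above $c+R'$. Hence $\mathcal E$ increases by at most
$$2\sum_i\ell_i^2/R+2n_g\epsilon+\theta^{n_g}\max_z\mathsf E|\ell-v| .$$
The coefficients and $\mathsf E|\ell-v|$ are at most $2^{\mathrm{poly}}$, and there are $O(|\psi|)$ doublings. Thus polynomial values of $\log R$, $n_g$, and $\log(1/\epsilon)$, determined by the program alone, preserve the third property throughout.

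*Step 2: the first decision.* Prepend one more charge $r^2$, and increase $c$ by one. Now
$$y(1,z)\ge1,\qquad |y(1,z)-c+a+\gamma\psi(z)|\le\gamma/5 .$$
In particular, $c^\star=c-a-\gamma/2$ is positive. Begin the whole model with a gate at $c^\star$ of accuracy $\gamma/10$.

After a loss in slot $0$, the nonzero coordinates of $e_1$ are $(r,z,t)$, and $f_1$ contains only $t$. By Lemma 7, at $(1,z,1)$ the quantity $\Omega_1$ is positive if $\psi(z)$ is true and negative otherwise. The horizon and all bit lengths are polynomial, so $|\Omega_1|$ exceeds a computable number of size $2^{-\mathrm{poly}}$.

*Step 3: removing closed slots.* Slot $0$ permits no retransmission in any case. Replace every other closed slot $k$ by an open slot with a toll of size $H$ and source $\zeta_k$.

Let $Z$ be the sum of all the other charges and tolls, each maximized over delivery patterns and actions. It is independent of the new $\zeta_k$. Given $(r,z,t)$ as above, $\mathsf EZ^{3/2}\le2^{\mathrm{poly}}$.

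Modify any policy so that, at its first retransmission in a formerly closed slot, it transmits instead and keeps transmitting. The modified policy respects the closed slots. Its expected cost is larger by at most
$$\sum_k\mathsf E(Z-H\zeta_k^2)^+\le N\,\mathsf EZ^{3/2}/\sqrt H .$$
Conversely, a policy that respects the closed slots pays none of the new tolls. So some $H=2^{\mathrm{poly}}$ preserves the sign of $\Omega_1$ and at least half its magnitude.

*Step 4: realization.* At any time, the active sources are the $O(|\psi|)$ data, at most two gate sources $t$, and at most three toll sources. Lemma 6 gives a process with $n=O(|\psi|)$, and scales the gap by a factor of at least $2^{-\mathrm{poly}}$.

Fix a strategy as a function of the later sources and the channel outcomes. Its cost is a quadratic polynomial in $(r,z,t)$ with coefficients at most $2^{\mathrm{poly}}$. The action values are infima of such polynomials, so they are $2^{\mathrm{poly}}$-Lipschitz on $[-2,2]^{q+2}$. A sufficiently small $\varrho=2^{-\mathrm{poly}}$ proves the theorem. $\blacksquare$

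**Proof of Corollary 1.** Truth of quantified Boolean formulas without free variables is PSPACE-complete [13]. This proves item 1.

By the sparsification lemma [14], the exponential time hypothesis excludes deciding 3-SAT in time $2^{o(m)}$, where $m$ counts variables and clauses. Such an instance gives $n=O(m)$ and input length polynomial in $m$. This proves item 2.

For item 3, take $q=0$. Sample $(r,t)$ uniformly from the square of radius $\varrho$ about $(1,1)$, generating digits on demand. Run the supposed algorithm through time $1$ with a loss in slot $0$. Let $P$ be the probability that it takes the wrong action. The Gaussian density is bounded below on this square, so (1) gives
$$\delta J^\star\ge\varrho^3P/C .$$
Since $J^\star\le2^{\mathrm{poly}}$, some $\delta=2^{-\mathrm{poly}}$ forces $P\le1/3$. This decides $\psi$ in randomized polynomial time.

For item 4, we use the parity argument of Minsky and Papert [15]. Let $\psi(z)$ state that $\prod_iz_i=1$, so that $q\le n\le Cq$. Restrict the polynomial to the states $(1,z,1)$. Then $P(z)\prod_iz_i$ is nonnegative on $\{-1,1\}^q$ and positive somewhere, so its average is positive. That average is zero for every polynomial of degree less than $q$. $\blacksquare$
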